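# Lower Bounds for Random Sampling in the Varying Parameter Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of drawing one random variate when the parameters change from draw to draw. Our model has exact real arithmetic, comparisons, roots of polynomials of bounded degree, and any fixed finite library of special functions built from Riccati equations. Examples are exp, log, erf, and modified Bessel and Kummer functions of fixed order. The model has no integer part function.

We consider log-concave densities proportional to $\exp(n(ax-\Psi(x)))$, with $a$ in a compact interval, whose mode solves $e^x=B(a,x)$ for a rational function $B$ that depends on $x$. Examples are the Poisson and binomial full conditionals under a normal prior, and the posterior of the concentration of the complex Watson distribution. Suppose a generator has total variation error at most $1/2$ and needs at most $T$ operations and $s$ special function calls in expectation, for every $a$. We prove that
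$$\log\log n\le C(s+1)(T+s^2).$$
Hence none of these families has a uniformly fast generator in this model. The cost is at least of order $(\log\log n)^{1/3}$, and at least of order $\log\log n$ if $s$ stays bounded. For the three examples, an exact generator costs $O(\log\log n)$. The gap between the exponents $1/3$ and $1$ remains open.

**Keywords** Random variate generation · Varying parameter case · Lower bounds · Rejection sampling · Watson distribution · Lambert $W$ function

## 1 Introduction

A Gibbs sampler requests one variate from a distribution and then moves on to new parameter values. In this varying parameter case, the setup of a generator cannot be spread over many draws. The usual goal is a *uniformly fast* generator, whose expected cost, setup included, is bounded over all parameter values (Devroye, 1986; Hörmann et al., 2004). Such generators are known for many classical families. For normalized log-concave densities there are universal ones, provided that the mode is supplied (Devroye, 1984, 2026).

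The two Watson generators of Sablica et al. (2022) illustrate what is at stake. The first adapts the envelope of Kent et al. (2018), whose tuning constant turns out to solve a quadratic equation, so that no iteration is needed. The second uses a black box method, and its setup is identified there as a drawback when the parameters vary. Further efficiency guarantees for directional generators were recently given by Power (2026a,b). This raises a general question. If no closed form setup is known, has it merely not been found, or is some iteration unavoidable?

Several earlier results come close. Chewi et al. (2022) show that order $\log\log\kappa$ queries are needed to sample a univariate log-concave density with condition number $\kappa$. There the density is hidden behind an oracle, whereas ours is given by a formula. Doubly logarithmic lower bounds for approximating polynomial roots are classical for arithmetic operations (Renegar, 1987), but every practical generator also uses exp and log. Grigoriev and Vorobjov (1996) allow these functions in lower bounds for decision problems, and Grigoriev (2001) bounds how well solutions of linear differential equations can approximate each other. Finally, Lambert's $W$ function is not elementary, nor even Liouvillian (Rosenlicht, 1969; Bronstein et al., 2008). This does not settle the matter, because a generator needs the mode only up to the width of the density, and its formula may change with that width.

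We prove a lower bound with an explicit rate, in a real number model that has special functions but no integer part. It applies whenever the mode solves an equation $e^x=B(a,x)$ with $B$ rational and dependent on $x$. This covers two standard updates in generalized linear mixed models and the concentration update for the complex Watson distribution. For these, the optimal cost lies between the orders $(\log\log n)^{1/3}$ and $\log\log n$, where $n$ is a sample size or precision. The main step is a lower bound for approximating the mode, which also applies to Lambert's function itself. We know of no published bound of this kind in the presence of exp and log.

The proof removes the special function calls one at a time. Replacing a transcendental equation by a polynomial one follows the Rolle-type method of Khovanskii (1991). The reason the replacement works is a quantitative form of an idea in the tradition of Liouville and Rosenlicht: Riccati equations have algebraic flow maps, and the differential equation of the mode does not.

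## 2 The distributions and the cost model

Let $\Psi$ be real analytic on $\mathbb R$ with $\Psi''>0$. Let $I$ be a compact interval of positive length in the range of $\Psi'$. For $a\in I$ and $n\ge3$ consider the density
$$\pi_{a,n}(x)\propto\exp\big(n(ax-\Psi(x))\big).\tag{1}$$
Its mode $W(a)=(\Psi')^{-1}(a)$ is analytic and strictly increasing. The lower bounds assume that
$$e^{W(a)}=B(a,W(a)),\qquad \partial B/\partial y\not\equiv0,\tag{2}$$
where $B(a,y)$ is a real rational function without poles on the graph of $W$.

**Poisson model.** A count $k$ has mean $e^X$, and $X$ has prior $N(\mu,1/n)$. The posterior of $X-\log n$ is (1) with $\Psi(x)=e^x+x^2/2$ and $a=\mu+k/n-\log n$. Here $B=a-y$.

**Binomial model.** There are $k$ successes in $n$ trials, and the logit has prior $N(\mu,1/n)$. Its posterior is (1) with $\Psi(x)=\log(1+e^x)+x^2/2$ and $a=\mu+k/n$. Here $B=(a-y)/(1-a+y)$.

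**Complex Watson model.** Unit vectors $z_1,\dots,z_n\in\mathbb C^d$, with $d\ge2$ fixed, have density $e^{\kappa|\mu^*z|^2}/M(1,d,\kappa)$, where $M$ is Kummer's function (Mardia and Dryden, 1999). For known $\mu$ and a flat prior, the posterior of $\kappa$ is (1) with $\Psi=\log M(1,d,\cdot)$. The parameter $a\in(0,1)$ is the average of the $|\mu^*z_i|^2$. The power series of $M=M(1,d,y)$ gives
$$y(M-M')=(d-1)(M-1),\qquad e^y=\sum_{i=0}^{d-2}\frac{y^i}{i!}+\frac{y^{d-1}M}{(d-1)!}.$$
At the mode $M'=aM$, so (2) holds with
$$B(a,y)=\sum_{i=0}^{d-2}\frac{y^i}{i!}+\frac{y^{d-1}}{(d-2)!\,\big(d-1-(1-a)y\big)}.$$

We now describe the model. A *Riccati chain* on an open interval is a list of analytic functions $\varphi_1,\varphi_2,\dots$ with
$$\varphi_i'=p_i+q_i\varphi_i+r_i\varphi_i^2,$$
where $p_i,q_i,r_i$ are polynomials in the argument and in $\varphi_1,\dots,\varphi_{i-1}$. Such chains contain exp, log, arctan, erf, and tan on $(-\pi/2,\pi/2)$. They also contain every zero-free solution $u$ of a second order linear equation with rational coefficients, on an interval without poles, because $u'/u$ solves a Riccati equation. This includes modified Bessel and Kummer functions with fixed parameters on such intervals.

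An *instruction set* consists of finitely many semialgebraic functions and a library of finitely many finite Riccati chains. The semialgebraic functions include the four arithmetic operations, and may include root extraction for polynomials up to a fixed degree. The library includes exp and log.

A deterministic *program* is a tree with input $a$. Each *operation* does one of the following:

* it loads a real constant;
* it applies one of the semialgebraic functions to earlier values;
* it applies a library function to an earlier value, which we refer to as a *call*;
* it branches on the sign of an earlier value.

A leaf returns one of the values. A *generator* is a random program chosen independently of $a$, so its uniform variates count as constants.

The program may depend on $n$ in any way, so precomputation for a given $n$ is free. For this reason the integer part has to be excluded: it would allow the mode to be looked up in a table of unbounded size. Constants $c,C>0$ depend only on the family and the instruction set, and may change from line to line.

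## 3 Simulating with Newton's method and a tangent hat

Write $\psi(x)=\Psi(x)-ax$. Algorithm 1 locates the mode and then uses the two-tangent hat familiar from Gilks and Wild (1992).

**Algorithm 1** Generator for $\pi_{a,n}$

1. Compute $x$ by a fixed number of bisection steps for $\psi'(x)=0$. Set $q\leftarrow2$.
2. **while** $q<n$: set $x\leftarrow x-\psi'(x)/\psi''(x)$ and $q\leftarrow q^2$.
3. Set $h\leftarrow n^{-1/2}$. Let $\ell$ be the maximum of the tangents to $\psi$ at $x-2h$ and $x+2h$.
4. **repeat** sample $X$ from the density proportional to $e^{-n\ell}$ by inversion, and $U\sim U(0,1)$,
5. **until** $\log U\le n(\ell(X)-\psi(X))$.
6. **return** $X$.

**Theorem 1.** *For every family (1),*
$$\pi_{a,n}\big(|x-W(a)|>Kn^{-1/2}\big)\le Ce^{-cK}\qquad(a\in I,\ n\ge3,\ K>0).\tag{3}$$
*If $\Psi,\Psi',\Psi''$ can be evaluated in a bounded number of operations, then Algorithm 1 is exact and needs at most $C\log\log n$ operations in expectation. All steps except step 2 have bounded expected cost.*

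*Proof.* By compactness, $c\le\psi''\le C$ and $|\psi'''|\le C$ within distance 3 of $W=W(a)$. So there is $\epsilon_0\in(0,1/2]$ such that Newton's method, started within $\epsilon_0$ of $W$, has errors $e_{k+1}\le e_k^2/(2\epsilon_0)$. A fixed number of bisection steps gives $e_0\le\epsilon_0$. Then $e_k\le2^{-2^k}$, and step 2 ends after $O(\log\log n)$ rounds with $|x-W|\le h$.

The two tangent points lie on opposite sides of $W$, at distances between $h$ and $3h$. Their slopes therefore have absolute values between $ch$ and $Ch$. Since $nh^2=1$, for all real $u$,
$$e^{-n\psi(u)}\le e^{-n\ell(u)}\le Ce^{-n\psi(W)}e^{-c|u-W|/h}.$$
On the other hand, $\int e^{-n\psi}\ge ch\,e^{-n\psi(W)}$. These bounds give (3) and a bounded rejection constant. □

If the mode is available in closed form, step 2 can be dropped and the generator is uniformly fast on $I$. This happens for the conjugate cases $\Psi(x)=e^x$ and $\Psi(x)=\log(1+e^x)$, in which $B$ does not depend on $y$.

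## 4 Approximating the mode with special functions

**Theorem 2.** *Let $W$ be a nonconstant analytic function on an open interval, satisfying (2). There are a compact subinterval $I_0$ of positive length and a constant $C$ with the following property. Let $T\ge1$, $s\ge0$ and $0<\delta<1/3$. Suppose that, for all $a$ in a subset of $I_0$ of measure at least $|I_0|/5$, a deterministic program returns a value within $\delta$ of $W(a)$ after at most $T$ operations, at most $s$ of which are calls. Then*
$$\log\log(1/\delta)\le C(s+1)(T+s^2).$$

The choice $B=a/y$ gives Lambert's function. In the proof we may assume that $T\ge2$ and $s\le T$.

### 4.1 The exponential curve and the equation of the mode

The first lemma says that algebraic curves cannot follow the graph of exp too closely. Sharper estimates of this type are known (Coman and Poletsky, 2003), but a crude one suffices.

**Lemma 1.** *There is an absolute constant $b\ge1$ with the following property. Let $G\neq0$ be a real polynomial in two variables of degree at most $D$, where $D\ge2$. Suppose that for every $u$ in a closed interval of length $\lambda\in(0,1/2]$ there is $w>0$ with $G(u,w)=0$ and $|u-\log w|\le\eta$. Then $\eta\ge\lambda^{D^b}$.*

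*Proof.* We may assume $\eta\le1/D$. Put $K=(D+1)^2$ and $h=\lambda/K$, and let $u_0$ be the left endpoint. After scaling,
$$G(u,w)=\sum_{i,k=0}^D\beta_{ik}\Big(\frac{u-u_0}{h}\Big)^i(we^{-u_0})^k,\qquad\max|\beta_{ik}|=1.$$
Let $A$ be the $K\times K$ matrix with entries $l^ie^{khl}$, with rows $0\le l<K$ and columns $(i,k)$. Its entries are at most $E=(3K)^D$. It is a confluent Vandermonde matrix, and
$$|\det A|=\prod_{k=0}^D\Big(e^{khD(D+1)/2}\prod_{i=0}^Di!\Big)\prod_{k<k'}(e^{k'h}-e^{kh})^K\ge h^{K^2}.$$
Apply the hypothesis at $u=u_0+lh$, and use $|e^x-1|\le2|x|$ for $|x|\le1$. This gives $|(A\beta)_l|\le2KDE\eta$ for every $l$. By Cramer's rule,
$$1\le 2KD\,K!\,E^Kh^{-K^2}\eta.$$
As $\lambda\le1/2$, the factor in front of $\eta$ is at most $\lambda^{-D^b}$ for an absolute $b$. □

Put
$$H(a,y)=y-\log B(a,y),\qquad v=-H_a/H_y.$$
The function $v$ is rational, say $v=v_1/v_2$ with polynomials $v_1,v_2$. The function $H$ is constant along solutions of $y'=v(a,y)$, and $W$ is the solution with $H=0$.

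**Lemma 2.** *There is a compact rectangle $R=I_0\times Y$ with $0<|I_0|\le1$ such that $W(I_0)$ lies in the interior of $Y$, the function $B$ is regular and positive on $R$, and none of $H_y,v_2,v,v_y$ vanishes on $R$.*

*Proof.* If $W$ were algebraic, the points $(W,B(a,W))=(W,e^W)$ would lie on an algebraic curve, contrary to Lemma 1 with $\eta=0$. Hence no nonzero polynomial vanishes identically on the graph of $W$. It suffices to show that $H_y$, $v$ and $v_y$ are not the zero function, since we can then take a small rectangle around a suitable point of the graph.

For generic $a$, the function $H_y=1-B_y/B$ tends to 1 as $y\to\infty$. Also $v\not\equiv0$, because $W$ is not constant.

Suppose that $v=v(a)$. As $B$ depends on $y$, it has locally in $a$ a complex zero or pole $y=y_0(a)$, with $y_0$ algebraic. Taking the residue at $y_0$ in the identity
$$-B_a/B+v(1-B_y/B)=0$$
gives $y_0'=v=W'$. Then $W-y_0$ is constant and $W$ is algebraic, a contradiction. □

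We record two consequences. First, on $R$,
$$c|y-W(a)|\le|H(a,y)|\le C|y-W(a)|.\tag{4}$$
Solutions of $y'=v$ that start close to $W$ therefore stay in $R$ over $I_0$. Second, let $\Phi$ be their flow map from $a_0$ to $a_1\ne a_0$. Then $\Phi'=\exp\int_{a_0}^{a_1}v_y$. So near $W(a_0)$ the function $\Phi'-1$ has constant sign, and
$$|\Phi'-1|\ge c|a_1-a_0|.\tag{5}$$

### 4.2 From programs to polynomial systems

We use two published results.

**Khovanskii's bound** (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Section 3). Let $f_1,\dots,f_r$ be analytic on $\mathbb R^p$. Suppose each partial derivative of $f_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $f_1,\dots,f_i$. Then the common zero set of finitely many polynomials of degree at most $\beta$ in the coordinates and the $f_i$ has at most $2^{r^2+1}(4p(\alpha+\beta))^{p+r}$ connected components.

**Bézout's inequality** (Heintz, 1983). The degrees of the irreducible components of a complex affine variety sum to at most the product of the degrees of its defining equations. The image of a curve of degree at most $D$ under a coordinate projection to the plane lies in the zero set of a nonzero polynomial of degree at most $D$. For real points we may take this polynomial to be real, by passing to its real or imaginary part.

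Khovanskii's bound extends to our setting. An inequality $P>0$ becomes an equation $u^2P=1$ in a new variable, and $P\ge0$ becomes $P=u^2$. A variable confined to the domain of a library function can be written as $\chi(u)$, with $\chi$ a linear, exponential or logistic bijection from $\mathbb R$, and $\chi$ is added to the chain. We obtain the following counting principle.

**(K)** *A set described by $O(T)$ polynomial equations and inequalities of degree at most $C^T$, in $O(T)$ variables and $O(T)$ library functions of these variables, has at most $\exp(O(T^2))$ components.*

We fix $N=\exp(C_1T^2)$, with $C_1$ so large that $N$ exceeds every such count below, as well as any of the constants in our estimates.

**Lemma 3.** *Under the hypothesis of Theorem 2 there are an open interval $J\subset I_0$ with $|J|\ge1/N$ and a list of at most $CT$ analytic functions $g_0(a)=a,g_1,g_2,\dots$ on $J$ with the following properties.*

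1. *Each entry $g_i$, $i\ge1$, is algebraic or special. An algebraic entry satisfies $P_i(g_0,\dots,g_i)=0$, with $\deg P_i\le C$ and $\partial P_i/\partial g_i\ne0$ on $J$. A special entry is a library function of an earlier entry. The special entries $z_1,\dots,z_m$ number $m\le Cs$.*
2. *Some entry is within $\delta$ of $W$ throughout $J$.*
3. *Let $\gamma_j$ be the list of entries preceding $z_{j+1}$, and let $\gamma_m$ be the whole list. Then*
$$\gamma_j'=\Xi_j(\gamma_j),\qquad z_j'=Q_j(\gamma_{j-1},z_j),$$
*where $\Xi_j$ and $Q_j$ are polynomial of degree at most $CT$, and $Q_j$ is at most quadratic in $z_j$.*

*Proof.* Describe the graph of each semialgebraic instruction by a finite set of polynomials, closed under differentiation in the output variable. At each point of the graph, some member vanishes without vanishing identically in the output variable. Otherwise the graph would contain a vertical segment. A suitable derivative of this member then has a simple zero there. Splitting by signs, we write the graph as a finite union of sets defined by equations and inequalities, on each of which the output is a simple root of one fixed polynomial.

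Refine the paths of the program accordingly. There are at most $C^T$ refined paths with at most $T$ operations. So one of them, with at most $s$ calls, succeeds on a set of inputs of measure at least $|I_0|/(5C^T)$.

Consider the set of tuples consisting of $a\in I_0$, the values computed along this path, and a number $w\in Y$. Require that $e^w=B(a,w)$ and that the output is within $\delta$ of $w$. By (4), $w=W(a)$. By (K), some component of this set projects onto an interval of length at least $1/N$. The equations of the path are triangular and nondegenerate, so each component of their solution set is the graph of an analytic map over an interval. This gives properties 1 and 2 on the interior $J$ of the projection.

Now enlarge the list. Before each special entry, insert the earlier members of its chain, at the same argument. After each algebraic entry $g_i$, insert the algebraic entry $h_i=1/\partial_iP_i$. Then
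$$g_i'=-h_i\sum_{k<i}\partial_kP_i\,g_k',\qquad h_i'=-h_i^2\sum_{k\le i}\partial_k\partial_iP_i\,g_k'.$$
A special entry $z=\varphi(g_k)$ satisfies $z'=(p+qz+rz^2)g_k'$, with $p,q,r$ polynomial in earlier entries. Each entry raises the degree by a bounded amount, which gives property 3. □

A *system of level $j$* consists of polynomials $P=(P_1,\dots,P_k)$ in $(\gamma_j,x)$ with $x\in\mathbb R^k$, an open subinterval of $J$, and an analytic solution $x(a)$ on it:
$$P(\gamma_j(a),x(a))=0,\qquad\det P_x(\gamma_j(a),x(a))\ne0.$$
We write $y=x_1$, and call $\sup|y(a)-W(a)|$ the *error* of the system.

We start at level $m$, with the single equation that sets $y$ equal to the entry in property 2. The level will then be lowered in two moves.

* The algebraic entries of $\gamma_j$ that follow $z_j$ become unknowns, and their equations are appended. The Jacobian is block triangular, so it stays nonsingular. We call this *absorption*. At level 0 it applies to all entries except $a$.
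* Two further unknowns and two equations are added. Their degrees are at most $C(\Sigma+T)$, where $\Sigma$ is the sum of the degrees already present.

We consider only systems that arise in this way. They have $O(T)$ equations. At most $2m$ of these have degree up to $C^{s+1}T$, and the others have bounded degree. The logarithm of the product of the degrees is thus at most
$$C(T+s^2+s\log T)\le C(T+s^2).$$
We fix $D=\exp(C_2(T+s^2))$, with $C_2$ so large that $D$ exceeds the square of this product by any constant factor needed below, and put
$$L=8D^b.$$

The graph of a nondegenerate solution over an interval is open and closed in the set of all nondegenerate solutions over that interval. This applies to $\gamma_j$ and to $x$. So (K) also covers sets given by polynomial conditions on $(\gamma_j(a),x)$, with $a$ in a subinterval. In particular, a polynomial of degree at most $C^T$, evaluated along the solution of a system, vanishes identically or has fewer than $N$ zeros.

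### 4.3 Removing one special function

**Lemma 4.** *Suppose a system of level $j$ on an interval $J$ has error at most $\delta$, and that*
$$\rho:=\delta^{1/L}\le|J|/N^5.\tag{6}$$
*Then $j\ge1$, and there is a system of level $j-1$ with error at most $\rho$, on an interval of length at least $|J|/N^4$.*

*Proof.* Perform the absorption.

*The case $j=0$ is impossible.* Here the equations involve only $a$ and $x$. Add the unknown $w=B(a,y)$. By Bézout's inequality, the points $(y(a),w(a))$ lie on a curve of degree at most $D$. By (4), $|y-\log w|=|H|\le C\delta$. Since $|W'|=|v|\ge c$, the values of $y$ cover an interval of length $c|J|-2\delta\ge\rho$. Lemma 1 gives $C\rho^{L}\ge\rho^{D^b}$, which contradicts $\rho\le N^{-5}$.

So let $j\ge1$, and write $\gamma=\gamma_{j-1}$, $z=z_j$ and $Q=Q_j$. The equations now read $P(\gamma(a),z,x)=0$. Put $\eta=\sqrt\delta=\rho^{4D^b}$.

*Step 1: freeing $z$.* Let $\Delta=\det P_x$, and define
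$$S=\{(a,z,x,t):a\in J,\ P(\gamma(a),z,x)=0,\ t\Delta=1\}.$$
This surface is closed in $J\times\mathbb R^{k+2}$, and $(a,z)$ are local coordinates at each of its points. In these coordinates consider the vector fields $\partial_z$ and
$$\xi=\partial_a+Q(\gamma(a),z)\,\partial_z.$$
Both act polynomially on $(\gamma,z,x,t)$. For instance,
$$\xi x=-t\operatorname{adj}(P_x)(P_\gamma\Xi_{j-1}+P_zQ),\qquad\xi t=-t^2\xi\Delta.$$
The given solution is an integral curve $\Gamma(a)$ of $\xi$.

The polynomial
$$F=v_2(a,y)\,\xi y-v_1(a,y)$$
has degree at most $C(\Sigma+T)$. It measures the failure of $y$ to follow the equation of the mode. Indeed, wherever $(a,y)\in R$,
$$\xi H=H_yF/v_2,\qquad\text{so that}\qquad c|F|\le|\xi H|\le C|F|.\tag{7}$$

Along $\Gamma$, the function $F^2-\eta^2/4$ vanishes identically or has fewer than $N$ zeros. So on a subinterval of length at least $|J|/N$, either $|F|\le\eta/2$ throughout or $|F|\ge\eta/2$ throughout. In the second case $H$ would change by at least $c\eta|J|/N$, by (7). But $|H|\le C\eta^2$ by (4), and this contradicts (6). Hence $|F|\le\eta/2$ on a compact interval $J_1$ of length at least $|J|/(2N)$.

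*Step 2: the new equation.* Choose $\epsilon>0$ so small that
$$\Theta=F^2/\eta^2+\epsilon\,\|(z,x,t)\|^2$$
is less than 1 on $\Gamma(J_1)$. Apply Sard's theorem to $(a,\Theta):S\to\mathbb R^2$, and then Fubini's theorem. This gives $\theta\in[1,2]$ such that the set
$$\{\Theta=\theta,\ \partial_z\Theta=0\}\subset S$$
projects to a null set of values of $a$. By (K), the projection is a union of fewer than $N$ intervals, so it has fewer than $N$ points. Let $J_2\subset J_1$ be an open interval of length at least $|J|/(2N^2)$ that avoids them.

For $a\in J_2$, start at $\Gamma(a)$ and move in the fibre of $S$ over $a$, with $z$ increasing. The fibre is closed and $z$ is a local coordinate on it, so the point eventually leaves every compact set. There is therefore a first point $\tilde\Gamma(a)$ with $\Theta=\theta$. At this point $\partial_z\Theta>0$. Denote its $z$-coordinate by $\tilde z(a)$.

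By the implicit function theorem, each compact arc from $\Gamma(a)$ to $\tilde\Gamma(a)$ extends to an analytic section of $S$ over a neighbourhood of its projection to the $(a,z)$-plane. As the first crossing is transversal, $\tilde\Gamma$ is analytic in $a$. The arcs together form a section of $S$ over the region
$$\Omega=\{(a,z):a\in J_2,\ z_j(a)\le z\le\tilde z(a)\}.$$
On this section $\Theta\le2$, and hence $|F|\le2\eta$.

The curve $\tilde\Gamma$ solves
$$P=0,\qquad t\Delta=1,\qquad\Theta=\theta$$
in the unknowns $(x,t,z)$, with Jacobian $\Delta^2\partial_z\Theta\ne0$. This is the required system of level $j-1$. It remains to bound its error on a suitable interval.

*Step 3: an invariant region.* There is an interval $J_3\subset J_2$, of length $3\tau\ge|J|/(2N^3)$, on which $\xi\Theta$ does not change sign along $\tilde\Gamma$. Differentiating $\Theta(\tilde\Gamma(a))=\theta$ gives
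$$\xi\Theta+\big(\tilde z'-Q(\gamma,\tilde z)\big)\,\partial_z\Theta=0.$$
So $\tilde z'-Q(\gamma,\tilde z)$ does not change sign on $J_3$. Suppose it is nonnegative. The other case is the same with the direction of $a$ reversed.

Let $J_4$ be the first third of $J_3$, and let $a_1$ be the right endpoint of the second third. Then $|J_4|=\tau\ge|J|/N^4$, and so $\tau\ge N\rho$ by (6). Fix $a_0\in J_4$, so that $a_1-a_0\ge\tau$.

The lower boundary of $\Omega$ is a solution of the Riccati equation $z'=Q(\gamma(a),z)$, and the upper boundary is a supersolution. By comparison, every solution that starts in $\Omega$ at $a_0$ stays in $\Omega$ up to $a_1$. It lifts to an integral curve of $\xi$ along which $|F|\le2\eta$. Its value at $a_1$ is a fixed Möbius function of its value at $a_0$, since the equation is of Riccati type.

*Step 4: the error.* We claim that $|y-W(a_0)|\le\rho$ at $\tilde\Gamma(a_0)$. Suppose not. Then the arc over $a_0$ has an initial piece on which $|y-W(a_0)|\le\rho$, and whose endpoints have $y$-values at least $\rho-\delta\ge\rho/2$ apart.

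Follow each point of this piece along $\xi$ up to $a_1$. Write $y_0$ and $y_1$ for its $y$-values at $a_0$ and $a_1$. By (4) and (7), the point $(a,y)$ stays in $R$, and
$$|H(a_1,y_1)-H(a_0,y_0)|\le C\eta.\tag{8}$$
Put
$$u=y_1-y_0,\qquad w=B(a_1,y_1)/B(a_0,y_0).$$
Then (8) says that $|u-\log w|\le C\eta$.

Inequality (8) also gives $|y_1-\Phi(y_0)|\le C\eta$. By (5), the values of $u$ at the two ends of the piece differ by at least $c\tau\rho-C\eta\ge\rho^2$. So $u$ covers an interval of length $\rho^2$.

Finally, the pairs $(u,w)$ lie on an algebraic curve of degree at most $D$. To see this, take the equations $P=0$ at $a_0$ and at $a_1$, in separate variables. Add the Möbius relation between the two values of $z$, and the equations for $u$ and $w$ with denominators cleared. At our points, the Jacobian with respect to all variables except the initial value of $z$ is block triangular and nonsingular. These points therefore lie on a one-dimensional component, and Bézout's inequality applies.

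Lemma 1 now gives
$$C\rho^{4D^b}=C\eta\ge\rho^{2D^b},$$which is impossible as $\rho\le N^{-5}$. So the new system has error at most $\rho$ on $J_4$. □

*Proof of Theorem 2.* Lemma 3 gives a system of level $m\le Cs$ with error at most $\delta$, on an interval of length at least $1/N$. Suppose that
$$\delta^{1/L^{m+1}}\le N^{-4m-6}.$$
After $i$ applications of Lemma 4, the error is at most $\delta^{1/L^i}$ and the interval has length at least $N^{-4i-1}$. So (6) holds for each $i=0,\dots,m$. In particular it holds at level 0, which Lemma 4 excludes. Therefore
$$\log(1/\delta)<L^{m+1}(4m+6)\log N.$$
Since $\log L\le C(T+s^2)$ and $\log N\le CT^2$, taking logarithms proves the theorem. □

## 5 The cost of sampling

**Theorem 3.** *Let the family (1) satisfy (2), fix an instruction set, and let $n\ge3$. Suppose that, for every $a\in I$, a generator returns a variate whose law is within total variation distance $1/2$ of $\pi_{a,n}$. Suppose it uses at most $T\ge1$ operations and at most $s$ calls in expectation, for every $a\in I$. Then*
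$$\log\log n\le C(s+1)(T+s^2),$$
*where $C$ does not depend on $n$ or on the generator.*

*Proof.* Take $I_0$ from Theorem 2, applied on the interior of $I$. By (3), choose $K$ so that $\pi_{a,n}$ puts mass at least $9/10$ within $\delta=Kn^{-1/2}$ of $W(a)$. The output then lies within $\delta$ of $W(a)$ with probability at least $4/10$.

By Markov's inequality, the generator exceeds $10T$ operations with probability at most $1/10$, and likewise $10s$ calls. So for every $a$, with probability at least $1/5$, it respects both limits and returns a value within $\delta$ of $W(a)$. By Fubini's theorem, some realization of the random program does this on a subset of $I_0$ of measure at least $|I_0|/5$.

For large $n$ we have $\log\log(1/\delta)\ge\frac12\log\log n$, and Theorem 2 gives the claim. The remaining values of $n$ are covered by enlarging $C$. □

**Corollary 1.** *Consider any of the three models of Section 2, with $a$ in a compact interval $I$ as specified there, and fix an instruction set. Let $T^*(n)$ be the infimum, over exact generators, of the largest expected number of operations for $a\in I$. Then, for $n\ge3$,*
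$$c(\log\log n)^{1/3}\le T^*(n)\le C\log\log n.$$
*In particular, there is no uniformly fast generator. A generator whose expected number of calls is at most a constant $s$ needs at least $c_s\log\log n$ operations for large $n$. Both lower bounds also hold if total variation error $1/2$ is allowed.*

*Proof.* In all three models $\Psi,\Psi',\Psi''$ are given by elementary formulas, so Theorem 1 gives the upper bound. In Theorem 3 we may take $s\le T$, which gives $\log\log n\le CT^3$. For fixed $s$, the same inequality is linear in $T$. □

## 6 Conclusions

We proved that an iterative setup cannot always be replaced by a formula. In a real number model without the integer part, every family (1) whose mode satisfies (2) has unbounded sampling cost, growing at least like $(\log\log n)^{1/3}$. This holds with polynomial roots of bounded degree, with any finite library of Riccati chains, with free precomputation for each $n$, and for crude approximate sampling. For the Poisson and binomial models, the result separates the conjugate prior, which has a uniformly fast generator, from the normal prior, which does not.

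The bounds grow very slowly, and Algorithm 1 needs only a few Newton steps for any realistic $n$. Their role is to show that a search for a closed form setup for these families cannot succeed, and that Newton's method is optimal up to a power.

Two questions are not settled here. The first is whether the exponent $1/3$ can be raised to $1$ when the number of calls is unrestricted. Our proof loses because the degrees grow geometrically as calls are removed, and because each removal divides the number of correct digits by $L$. The second is whether the result extends to the concentration of the real Watson distribution. Its mode involves the non-elementary function $M(1/2,d/2,\kappa)$, so Step 4 would need a replacement for Lemma 1.

## References

M. Bronstein, R. M. Corless, J. H. Davenport, and D. J. Jeffrey. Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. *Integral Transforms and Special Functions*, 19:709–712, 2008.

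S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. *Conference on Learning Theory*, 2022. arXiv:2105.14163.

D. Coman and E. A. Poletsky. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proceedings of the American Mathematical Society*, 131:879–887, 2003.

L. Devroye. A simple algorithm for generating random variates with a log-concave density. *Computing*, 33:247–257, 1984.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, pages 211–250. Kluwer, 2004.

W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 41:337–348, 1992.

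D. Grigoriev. Approximation and complexity: Liouvillean-type theorems for linear differential equations on an interval. *Foundations of Computational Mathematics*, 1:289–295, 2001.

D. Grigoriev and N. Vorobjov. Complexity lower bounds for computation trees with elementary transcendental function gates. *Theoretical Computer Science*, 157:185–214, 1996.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

W. Hörmann, J. Leydold, and G. Derflinger. *Automatic Nonuniform Random Variate Generation*. Springer, 2004.

J. T. Kent, A. M. Ganeiber, and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics*, 27:291–301, 2018.

A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

K. V. Mardia and I. L. Dryden. The complex Watson distribution and shape analysis. *Journal of the Royal Statistical Society, Series B*, 61:913–926, 1999.

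S. Power. A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026a.

S. Power. Uniform efficiency of the Ulrich–Wood sampler for the von Mises–Fisher distribution. arXiv:2609.27884, 2026b.

J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *Journal of Complexity*, 3:90–113, 1987.

M. Rosenlicht. On the explicit solvability of certain transcendental equations. *Publications Mathématiques de l'IHÉS*, 36:15–22, 1969.

L. Sablica, K. Hornik, and J. Leydold. Random sampling from the Watson distribution. Preprint, Vienna University of Economics and Business, 2022. doi:10.57938/6e5ffebc-7ad2-4225-9909-d8833529e808.
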